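# Common fixed point theorems for groups of pseudocontractions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every finite group of strict pseudocontractions of a real Hilbert space has a common fixed point, whatever the Lipschitz constants. We also consider groups of continuous pseudocontractions of the whole space that leave a nonempty bounded closed convex set invariant. Such a group has a common fixed point in that set if it is elementary amenable, or if it is a torsion group generated by involutions. For 2-groups, amenable or not, the mappings need only be defined on that set. The proofs rest on a distance inequality for finite dihedral groups and, for groups of odd order, on the Feit–Thompson theorem. We give applications to invariant zero-finding and convex minimization problems.

**MSC:** 47H10; 47H20; 47H05; 47H09

**Keywords:** common fixed point; strict pseudocontraction; amenable group; involution; maximal monotone operator

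## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:K\to K$. One calls $T$ a *pseudocontraction* if $I-T$ is monotone, that is,

$$\langle Tx-Ty,x-y\rangle\le \|x-y\|^2,\quad \forall x,y\in K.$$

It is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.$$

Such a mapping is a pseudocontraction with Lipschitz constant at most $(1+\kappa)/(1-\kappa)$ (see [17]). The case $\kappa=0$ gives the nonexpansive mappings.

In 1965, Browder [2] showed that commuting nonexpansive self-mappings of a bounded $K$ have a common fixed point. In 1969, Takahashi [18] replaced commutativity by left amenability for compact $K$, and in 1974 Lim [15] obtained a theorem for left reversible semigroups that covers every bounded $K$. In 1981, Takahashi [19] constructed ergodic retractions for amenable nonexpansive semigroups.

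In 1967, Browder and Petryshyn [4] introduced strict pseudocontractions and proved that they have fixed points when $K$ is bounded. Their fixed point sets are closed and convex, so the result passes to commuting families.

In 2012, Cholamjiak [5] brought the two theories into one iterative scheme. It approximates a point that is fixed by a left amenable nonexpansive semigroup and by finitely many strict pseudocontractions, and is a zero of a maximal monotone operator. The existence of such a point is assumed. This leads to the following question: *must a noncommutative group of strict pseudocontractions have a common fixed point?*

Even for finite groups the usual arguments fail. For $k>1$, the mapping

$$Tx=-kx\quad(x\ge0),\qquad Tx=-x/k\quad(x\le 0)$$

is a strict pseudocontraction of $\mathbb R$ with $T^2=I$. The mean of a nontrivial orbit, which is also its Chebyshev center, is not fixed.

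There are nonsolvable examples too. The binary icosahedral group acts orthogonally on $\mathbb R^4$ with $\langle gu,u\rangle\le c\|u\|^2$ for some $c<1$ and all $g\ne1$. Conjugating this action by any sufficiently small Lipschitz perturbation of the identity gives a group of strict pseudocontractions.

Topology alone does not answer the question, since Floyd and Richardson [11] found an action of $A_5$ on a cell without a common fixed point. Theorems on uniformly Lipschitzian semigroups require small constants. For example, that of Downing and Ray [7] needs a constant below $\sqrt2$, which corresponds to $\kappa<3-2\sqrt2$. See [16] for recent work on the sharp constant for a single mapping.

In this paper we answer the question affirmatively, with no restriction on $\kappa$, in three situations:

- finite groups acting on $H$;
- a class of groups containing all elementary amenable groups, acting on $H$ with a nonempty bounded closed convex invariant set;
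- all 2-groups acting on a bounded $K$.

The last case includes Grigorchuk's group [12], which is amenable but not elementary amenable. It also includes the Golod–Shafarevich 2-groups, which are not amenable [9]. We do not settle the question for arbitrary amenable groups or for semigroups of noninvertible mappings.

The main observation is that, although the mappings are nonlinear, their fixed point sets are positioned much as in an orthogonal representation. Deducing fixed points from the relative position of fixed subspaces is an idea from the study of property (T) [8, 14], where the actions are isometric. Sorting pairs of involutions by their product goes back to Brauer and Fowler [1].

## 2 Preliminaries and lemmas

A *pseudocontractive action* of a group $G$ on $K$ is a family $\{T(g):g\in G\}$ of continuous pseudocontractions $K\to K$ with $T(1)=I$ and $T(gh)=T(g)T(h)$. The action need not be faithful. We write $gx$ for $T(g)x$.

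For a subgroup $N$, let $F(N)$ be its set of common fixed points. If $F(N)\neq\emptyset$, we use the following notation:

- $L(N)$ is the closed affine hull of $F(N)$, and $V(N)=L(N)-L(N)$;
- $P_N$ is the orthogonal projection of $H$ onto $L(N)$;
- $d_x(N)=\|x-P_Nx\|^2$.

For $N=\langle g\rangle$ we write $F(g)$, $P_g$, $d_x(g)$, and so on. If $N\subset\Gamma$ are subgroups and $F(\Gamma)\ne\emptyset$, then

$$d_x(\Gamma)=d_x(N)+d_{P_Nx}(\Gamma). \tag{2.1}$$

An *involution* is an element of order two. A *2-group* is a group, possibly infinite, in which the order of every element is a power of two.

Let $\mathcal E$ be the smallest class of groups that is closed under extensions and directed unions and contains all finite groups, all abelian groups, and all torsion groups generated by involutions. By Chou [6], every elementary amenable group is obtained from finite and abelian groups by extensions and directed unions. Hence it belongs to $\mathcal E$.

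The first lemma is classical, and we recall its short proof.

**Lemma 2.1** *Let $T:K\to K$ be a continuous pseudocontraction and put $A=I-T$. For $x\in K$ and $\lambda>0$ there is a unique $z_\lambda\in K$ with $z_\lambda+\lambda Az_\lambda=x$. The set $F(T)$ is closed and convex, and it is nonempty if $K$ is bounded. If $F(T)\neq\emptyset$, then $\{z_\lambda\}$ is bounded and converges weakly, as $\lambda\to\infty$, to the point of $F(T)$ nearest to $x$.*

*Proof* The variational inequality for a continuous strongly monotone operator on $K$ has a solution [3, 13]. So some $z\in K$ satisfies $\langle z+\lambda Az-x,y-z\rangle\ge0$ for all $y\in K$. Taking $y=(x+\lambda Tz)/(1+\lambda)$ gives $z+\lambda Az=x$. Uniqueness follows from monotonicity.

Next,

$$F(T)=\{z\in K:\langle Ay,y-z\rangle\ge0\ \ \forall y\in K\}. \tag{2.2}$$

One inclusion follows from monotonicity. For the other, take $y=z-tAz$ and let $t\downarrow0$. Thus $F(T)$ is closed and convex.

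If $\{z_\lambda\}$ is bounded, then $Az_\lambda\to0$. By monotonicity and (2.2), each weak cluster point $z$ lies in $F(T)$. This covers bounded $K$.

Finally, if $p\in F(T)$, then $\langle x-z_\lambda,z_\lambda-p\rangle\ge0$. Hence $z_\lambda$ lies in the closed ball with diameter $[x,p]$, and so does $z$. Therefore $\langle x-z,p-z\rangle\le0$ for all $p\in F(T)$, which identifies $z$. □

**Lemma 2.2** *If $T:K\to K$ is a strict pseudocontraction and $T^m=I$ for some $m\ge1$, then $F(T)\ne\emptyset$.*

*Proof* Let $A=I-T$, and let $c\ge1$ be a Lipschitz constant of $T$. For $x\in K$, put $x_k=T^kx$ and $\bar x=\frac1m\sum_{k=0}^{m-1}x_k$. Summing over one period gives

$$\sum_kAx_k=0,\qquad \sum_k\langle Ax_k,x_k\rangle=\frac12\sum_k\|Ax_k\|^2.$$

Also $\|Ax_k\|\le c^k\|Ax\|$. Averaging the inequalities $\langle Az-Ax_k,z-x_k\rangle\ge0$ therefore yields

$$\langle Az,\bar x-z\rangle\le c^{2m}\|Ax\|^2,\quad\forall z\in K.$$

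Choose $z$ with $z+\lambda Az=\bar x$, where $\lambda=4c^{2m}$. Then

$$\|Az\|\le\tfrac12\|Ax\|,\qquad \|z-x\|\le(2c^{2m}+mc^m)\|Ax\|.$$

Repeating the step $x\mapsto z$ produces a Cauchy sequence whose limit is fixed. □

For the rest of this section, a pseudocontractive action of $G$ on $K$ is given. The next lemma uses the fact that the inverses are pseudocontractions as well.

**Lemma 2.3** *Let $N$ be a subgroup with $F(N)\ne\emptyset$, and let $C\subset K$ be closed, convex and $N$-invariant. Then $P_N(C)\subset C\cap F(N)$.*

*Proof* Suppose first that $N=\langle g\rangle$, and put $A=I-T(g)$. Let $p,q\in F(g)$ and $z\in K$. The pseudocontractivity of $g$ and of $g^{-1}$ gives, respectively,

$$\langle Az,z-p\rangle\ge0,\qquad\langle Az,q-gz\rangle\ge0.$$

Adding these, we get $\langle Az,p-q\rangle\le\|Az\|^2$.

Let $x\in C$. The points $z_\lambda$ of Lemma 2.1 lie in $C$, by that lemma applied on $C$ and by uniqueness. They satisfy

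$$\langle x-z_\lambda,p-q\rangle\le\frac1\lambda\|x-z_\lambda\|^2\to0.$$

Their weak limit $z$ belongs to $C\cap F(g)$. Since $p$ and $q$ may be interchanged, $x-z\perp V(g)$. Hence $z=P_gx$.

For general $N$, let $Q$ be the orthogonal projection onto $L=\bigcap_{g\in N}L(g)$. Fix $x\in C$ and put $C'=\{y\in C:Qy=Qx\}$. This nonempty closed convex set is mapped into itself by every $P_g$ with $g\in N$. Let $y$ be its point nearest to $Qx$. From

$$\|y-Qx\|^2=\|y-P_gy\|^2+\|P_gy-Qx\|^2$$

we obtain $y=P_gy\in F(g)$ for all $g\in N$. Thus $y\in F(N)\subset L(N)\subset L$, and so $y=Qx=P_Nx$. □

**Lemma 2.4** *Suppose that $gNg^{-1}=N$ and that $F(g)$ and $F(N)$ are nonempty. Then $\Gamma=\langle g,N\rangle$ has a common fixed point, and for all $x\in K$,*

$$P_gP_Nx=P_\Gamma x,\qquad d_x(\Gamma)=d_x(g)+\|P_gx-P_gP_Nx\|^2. \tag{2.3}$$

*In particular, a finite solvable subgroup has a common fixed point if each of its elements has a fixed point.*

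*Proof* The set $F(N)$ is $\langle g\rangle$-invariant, so $q=P_gP_Nx\in F(\Gamma)$ by Lemma 2.3. Both $x-P_Nx$ and $P_Nx-q$ are orthogonal to $V(\Gamma)$, whence $q=P_\Gamma x$. The second identity follows from $x-P_gx\perp P_gx-q$. For the last assertion, use induction along a subnormal series with cyclic factors. □

**Lemma 2.5** *Let $K=H$. Then each nonempty $F(N)$ is a closed affine subspace. If $F(g)\neq\emptyset$, then*

$$x-gx\perp V(g),\qquad g(x+v)=gx+v,\quad\forall x\in H,\ v\in V(g). \tag{2.4}$$

*Proof* Lemma 2.3 gives $L(N)=P_N(H)\subset F(N)$.

Put $A=I-T(g)$ and take $p\in F(g)$. Since $\langle Ax,x-p-tv\rangle\ge0$ for all $t\in\mathbb R$, we have $Ax\perp v$. It follows that, for all $y\in H$,

$$\langle A(x+v)-Ay,x-y\rangle=\langle A(x+v)-Ay,x+v-y\rangle\ge0.$$

Take $y=x+t(A(x+v)-Ax)$, divide by $t>0$, and let $t\downarrow0$. This gives $A(x+v)=Ax$. □

We now show that a relation of odd prime order forces two involutions to act linearly on each other's fixed point sets.

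**Lemma 2.6** *Let $K=H$ and $a^2=b^2=1$. Suppose that $r=ab$ has odd prime order $\ell$ and that $D=\langle a,b\rangle$ fixes $0$. For $i\in\mathbb Z/\ell\mathbb Z$, put $a_i=r^ia$ and $R_i=2P_{a_i}-I$. Then $a_ju=R_ju$ for all $i,j$ and all $u\in F(a_i)$. Consequently,*

$$R_jR_iR_j=R_{2j-i}. \tag{2.5}$$

*Proof* We may assume that $i\neq j$. Put $k=2j-i$. Then $a_ja_ia_j=a_k$, and $D=\langle a_i,a_k\rangle$ because $k\ne i$. Fix $u\in F(a_i)$ and $v\in F(a_k)$. We claim that

$$g(u+v)=gu+gv,\quad\forall g\in D. \tag{2.6}$$

This holds for $g=1$. Suppose that it holds for $g$. The element $h=ga_ig^{-1}$ fixes both $0$ and $gu$, so $gu\in V(h)$. By (2.4),

$$ga_i(u+v)=h(gu+gv)=gu+hgv=ga_iu+ga_iv.$$

The same argument applies to $ga_k$, and (2.6) follows by induction on word length.

Now take $v=a_ju$ and $g=a_j$ in (2.6). We find that $u+a_ju\in F(a_j)$. On the other hand, $u-a_ju\perp F(a_j)$ by (2.4). Thus $a_ju=R_ju$.

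It follows that the orthogonal operator $R_j$ maps $F(a_i)$ onto $F(a_{2j-i})$, which gives (2.5). □

The following inequality is the key to the main theorem.

**Lemma 2.7** *Let $a^2=b^2=1$. Suppose that $r=ab$ has finite order $m$ and that $D=\langle a,b\rangle$ has a common fixed point. Assume that either $K=H$ or $m$ is a power of two. Then*

$$\|P_ax-P_bx\|^2\le d_x(D)\le\frac2m\sum_{i=0}^{m-1}d_x(r^ia),\quad\forall x\in K. \tag{2.7}$$

*Proof* Both $P_ax$ and $P_bx$ lie on the sphere with diameter $[x,P_Dx]$. This gives the first inequality.

Put $a_i=r^ia$. Since $d_x(r)\le d_x(D)$, the second inequality follows from

$$\frac1m\sum_{i=0}^{m-1}d_x(a_i)\ge d_x(D)-\frac12d_x(r). \tag{2.8}$$

We prove (2.8) by induction on $m$, the case $m=1$ being trivial. After a translation, $0\in F(D)$, so all the projections involved are linear.

Suppose first that $m$ is prime, and put $w=x-P_rx$. By (2.3), $d_x(D)-d_x(a_i)=\|P_{a_i}w\|^2$. So (2.8) is equivalent to

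$$\frac1m\sum_{i=0}^{m-1}\|P_{a_i}w\|^2\le\frac12\|w\|^2. \tag{2.9}$$

If $m=2$, then $a_0=a$ and $a_1=b$ commute. Applying (2.3) at $x$ and at $P_rx$ gives

$$P_aP_bw=P_Dx-P_DP_rx=0.$$

Thus $P_aw\perp P_bw$, and (2.9) follows from Bessel's inequality.

If $m$ is an odd prime, then $K=H$ and Lemma 2.6 applies. By (2.5), the orthogonal operator $U=R_{i+1}R_i$ does not depend on $i$. Hence

$$R_i=U^iR_0,\qquad U^m=I,\qquad R_0UR_0=U^{-1}.$$

The operator $E=\frac1m\sum_iU^i$ is the orthogonal projection onto $\ker(I-U)$, and it commutes with $R_0$. Therefore $EP_a$ is the orthogonal projection onto the space of vectors fixed by every $R_i$. This space is $F(D)$, which is orthogonal to $w$. Since $ER_0=2EP_a-E$, we obtain

$$\frac1m\sum_i\|P_{a_i}w\|^2=\frac12\|w\|^2+\frac12\langle ER_0w,w\rangle=\frac12\|w\|^2-\frac12\|Ew\|^2.$$

This proves (2.9).

Now let $m$ be composite, and let $\ell$ be a prime divisor of $m$. Put $s=r^{m/\ell}$, $N=\langle s\rangle$ and $y=P_Nx$. Apply the prime case to the pair $a_i,a_is$, whose product is $s$. Together with (2.1), it gives

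$$\frac1\ell\sum_{j=0}^{\ell-1}d_x(s^ja_i)\ge d_x(\langle a_i,N\rangle)-\frac12d_x(N)=\frac12d_x(N)+d_y(\langle a_i,N\rangle). \tag{2.10}$$

The subgroup $N$ is normal in $D$, and $D/N$ acts on $F(N)$. If $K=H$, then $F(N)$ is itself a Hilbert space by Lemma 2.5. Since $rN$ has order $m/\ell$, the induction hypothesis yields

$$\frac1m\sum_{i=0}^{m-1}d_y(\langle a_i,N\rangle)\ge d_y(D)-\frac12d_y(r). \tag{2.11}$$

Averaging (2.10) over $i$ and using (2.11) and (2.1), we get

$$\frac1m\sum_id_x(a_i)\ge\frac12d_x(N)+d_y(D)-\frac12d_y(r)=d_x(D)-\frac12d_x(r).$$

This is (2.8). □

## 3 Main result

**Theorem 3.1** *Let $\{T(g):g\in G\}$ be a pseudocontractive action of a group $G$ on a nonempty closed convex subset $K$ of a real Hilbert space $H$. Assume one of the following:*

(i) *$K=H$, $G$ is finite, and each $T(g)$ is a strict pseudocontraction (or, more generally, has a fixed point);*

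(ii) *$K=H$, some nonempty bounded closed convex set is $G$-invariant, and $G\in\mathcal E$ (for instance, $G$ is elementary amenable);*

(iii) *$K$ is bounded and $G$ is a 2-group.*

*Then $F(G)\neq\emptyset$, and $P_G(C)\subset C\cap F(G)$ for every $G$-invariant closed convex set $C\subset K$. In cases (i) and (ii), $F(G)$ is a closed affine subspace and*

$$P_GT(g)=T(g)P_G=P_G,\quad\forall g\in G.$$

*Proof* It suffices to show that $F(G)\ne\emptyset$. The other assertions then follow from Lemmas 2.3 and 2.5, because $V(G)\subset V(g)$.

Let $\mathcal I$ be the set of involutions of $G$. If $a,b\in\mathcal I$, then each $(ab)^ia$ is conjugate to $a$ or to $b$, and so belongs to $\mathcal I$.

**Step 1.** We first show that, in case (i), the involutions have a common fixed point.

Each element has a fixed point by Lemma 2.2. By Lemma 2.4, so does each subgroup $\langle a,b\rangle$ with $a,b\in\mathcal I$. Suppose that $n=|\mathcal I|\ge1$, and put

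$$\Phi(x)=\sum_{a\in\mathcal I}d_x(a),\qquad Sx=\frac1n\sum_{a\in\mathcal I}P_ax.$$

The map $(a,b)\mapsto(aba,a)$ permutes the ordered pairs of distinct involutions. If $r=ab$ has order $m$, then the orbit of $(a,b)$ consists of the $m$ pairs $(r^ia,r^{i-1}a)$. All of them generate $D=\langle a,b\rangle$. By (2.7),

$$\sum_{i=0}^{m-1}\|P_{r^ia}x-P_{r^{i-1}a}x\|^2\le m\,d_x(D)\le2\sum_{i=0}^{m-1}d_x(r^ia).$$

Each involution is the first entry of exactly $n-1$ pairs. Summing over all orbits therefore gives

$$\sum_{a,b\in\mathcal I}\|P_ax-P_bx\|^2\le2(n-1)\Phi(x).$$

Consequently,

$$\Phi(Sx)\le\sum_{a\in\mathcal I}\|Sx-P_ax\|^2=\frac1{2n}\sum_{a,b\in\mathcal I}\|P_ax-P_bx\|^2\le\Bigl(1-\frac1n\Bigr)\Phi(x). \tag{3.1}$$

Moreover, $\|Sx-x\|^2\le\Phi(x)/n$. By (3.1), the sequence $\{S^kx\}$ is Cauchy and its limit $p$ satisfies $\Phi(p)=0$. By Lemma 2.5, $p$ is fixed by every involution.

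**Step 2.** We next prove case (i) by induction on $|G|$.

If $|G|$ is odd, then $G$ is solvable by the Feit–Thompson theorem [10], and Lemma 2.4 applies.

Otherwise $N=\langle\mathcal I\rangle$ is a nontrivial normal subgroup. By Step 1 and Lemma 2.5, $F(N)$ is a nonempty closed affine subspace, hence a Hilbert space after a translation. The group $G/N$ acts on it, and each element has a fixed point there by Lemma 2.4. The induction hypothesis gives $F(G)\ne\emptyset$.

**Step 3.** Let $G$ be a torsion group, and let $C\subset K$ be a nonempty bounded closed convex invariant set. Assume that $K=H$ or that $G$ is a 2-group. We show that the involutions of $G$ have a common fixed point in $C$.

We may assume that $\mathcal I\neq\emptyset$. By Lemmas 2.1 and 2.4, each subgroup $\langle a,b\rangle$ with $a,b\in\mathcal I$ has a fixed point. The function $x\mapsto\sup_{a\in\mathcal I}d_x(a)$ is finite, convex and lower semicontinuous on $C$. Let $x$ be a minimizer on $C$, and let $\rho$ be the minimum. By Lemma 2.3, it suffices to show that $\rho=0$.

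Suppose that $\rho>0$. Put $u_a=x-P_ax$, and for $0<\varepsilon<\rho$ let

$$\mathcal I_\varepsilon=\{a\in\mathcal I:\|u_a\|^2\ge\rho-\varepsilon\}.$$

Lemma 2.7 gives

$$\|u_a-u_b\|^2\le d_x(\langle a,b\rangle)\le2\rho,\quad\forall a,b\in\mathcal I, \tag{3.2}$$

and hence

$$\langle u_a,u_b\rangle\ge-\varepsilon,\quad\forall a,b\in\mathcal I_\varepsilon. \tag{3.3}$$

We claim that

$$0\in\overline{co}\{u_a:a\in\mathcal I_\varepsilon\}. \tag{3.4}$$

Let $v$ be the point of least norm in this closed convex hull. Since $P_ax\in C$ for all $a$, we have $x-tv\in C$ for $0\le t\le1$. Also $\langle u_a,v\rangle\ge\|v\|^2$ for $a\in\mathcal I_\varepsilon$. Thus

$$d_{x-tv}(a)\le\|u_a-tv\|^2\le\begin{cases}\rho-(2t-t^2)\|v\|^2,&a\in\mathcal I_\varepsilon,\\ \bigl(\sqrt{\rho-\varepsilon}+t\|v\|\bigr)^2,&a\notin\mathcal I_\varepsilon.\end{cases}$$

If $v\ne0$, a small $t>0$ contradicts the minimality of $\rho$. This proves (3.4).

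Fix $k\in\mathbb N$. By (3.4), we can choose $a_1,\dots,a_k\in\mathcal I_\varepsilon$ successively so that the vectors $u_j=u_{a_j}$ satisfy

$$\langle u_1+\dots+u_{j-1},u_j\rangle\le\varepsilon.$$

By (3.3), it follows that $\langle u_i,u_j\rangle\le k\varepsilon$ for $i<j$.

For such $i,j$, put $w=x-P_{\langle a_i,a_j\rangle}x$. Then $\langle w,u_i\rangle=\|u_i\|^2$ and $\langle w,u_j\rangle=\|u_j\|^2$. Using (3.2), we get

$$\|w-u_i-u_j\|^2=\|w\|^2-\|u_i\|^2-\|u_j\|^2+2\langle u_i,u_j\rangle\le2(k+1)\varepsilon.$$

Since $w-u_j\in V(a_j)$, this shows that

$$\operatorname{dist}(u_i,V(a_j))\le\eta:=\sqrt{2(k+1)\varepsilon},\quad i<j. \tag{3.5}$$

Put $y_0=x$ and $y_j=x-u_1-\dots-u_j$. The mapping $P_{a_j}$ is affine, its linear part is the projection onto $V(a_j)$, and $P_{a_j}x=x-u_j$. So (3.5) gives $\|P_{a_j}y_{j-1}-y_j\|\le k\eta$. Since $P_{a_j}$ is nonexpansive and maps $C$ into $C$,

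$$\operatorname{dist}(y_j,C)\le\operatorname{dist}(y_{j-1},C)+k\eta.$$

Hence $\operatorname{dist}(y_k,C)\le k^2\eta$. Combining this with (3.3), we obtain

$$k\rho-k^2\varepsilon\le\|u_1+\dots+u_k\|^2\le(\operatorname{diam}C+k^2\eta)^2.$$

Letting $\varepsilon\to0$ gives $k\rho\le(\operatorname{diam}C)^2$. Since $k$ is arbitrary, this contradicts $\rho>0$.

**Step 4.** We next prove case (ii).

Let $\mathcal F$ be the class of groups with the following property: for every pseudocontractive action on a Hilbert space, each nonempty bounded closed convex invariant set $C$ contains a common fixed point.

The class $\mathcal F$ contains the cyclic groups by Lemma 2.1. It contains the finite groups by Step 2 and Lemmas 2.1 and 2.3. It contains the torsion groups generated by involutions by Step 3.

Suppose that $N$ is normal in $G$ and that $N,G/N\in\mathcal F$. Then $G/N$ acts on the closed affine subspace $F(N)$ and leaves the nonempty set $C\cap F(N)$ invariant. Hence $G\in\mathcal F$.

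Suppose that $G$ is a directed union of subgroups $G_\alpha\in\mathcal F$. The weakly compact sets $C\cap F(G_\alpha)$ have the finite intersection property, so again $G\in\mathcal F$.

These two closure properties show that $\mathcal F$ contains all abelian groups. Therefore $\mathcal E\subset\mathcal F$.

**Step 5.** We finally prove case (iii).

By the weak compactness of $K$ and Zorn's lemma, there is a normal subgroup $N$ that is maximal among those with $F(N)\neq\emptyset$. If $N\ne G$, then the 2-group $G/N$ contains involutions. By Step 3, applied to its action on $F(N)$, the normal subgroup they generate has a fixed point. This contradicts the maximality of $N$. Hence $N=G$, and the proof is complete. □

We now apply the theorem to the zero-finding and convex minimization problems.

**Corollary 3.2** *Let an action of $G$ on $H$ satisfy (i) or (ii) of Theorem 3.1.*

(a) *If $M:H\to2^H$ is maximal monotone and $M^{-1}(0)$ is nonempty and $G$-invariant, then $F(G)\cap M^{-1}(0)\ne\emptyset$.*

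(b) *If $\varphi:H\to(-\infty,\infty]$ is proper, convex, lower semicontinuous and $G$-invariant, then $\varphi(P_Gx)\le\varphi(x)$ for all $x\in H$. In particular, $\inf_{F(G)}\varphi=\inf_H\varphi$.*

*Proof* The set $M^{-1}(0)$ and the sublevel sets of $\varphi$ are closed, convex and invariant. Hence $P_G$ maps each of them into itself. □

In this setting, the existence of a common solution need not be assumed in the scheme of [5].

**Corollary 3.3** *Let $G$ and $M$ be as in Corollary 3.2(a). Suppose that $G$ is generated by $g_1,\dots,g_k$, where $k\ge2$, and that each $T(g_i)$ is a $\kappa$-strict pseudocontraction. Let $f$ be a contraction on $H$ and let $0<\beta<1$. Let $\{\alpha_n\}\subset(0,1)$, $\{\delta_n\}\subset(\kappa,1)$ and $\{\lambda_n\}\subset(0,\infty)$ satisfy:*

(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$\delta_{n+1}-\delta_n\to0$ and $\kappa<\liminf_n\delta_n\le\limsup_n\delta_n<1$;*

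(C3) *$\lambda_{n+1}-\lambda_n\to0$ and $\liminf_n\lambda_n>0$.*

*Then, for every $x_1\in H$, the sequence defined by*

$$\begin{cases}y_n=(I+\lambda_nM)^{-1}\Bigl(\delta_nx_n+\frac{1-\delta_n}{k}\sum_{i=1}^kT(g_i)x_n\Bigr),\\ x_{n+1}=\alpha_nf(x_n)+\beta x_n+(1-\beta-\alpha_n)y_n\end{cases}$$

*converges strongly to a point $p\in F:=F(G)\cap M^{-1}(0)$ such that $\langle f(p)-p,q-p\rangle\le0$ for all $q\in F$.*

*Proof* Under the additional hypothesis $F\ne\emptyset$, this is [5, Corollary 3.3] with the trivial semigroup, $A=I$ and $\gamma=1$. That hypothesis holds by Corollary 3.2. □

**Remark 3.4** The assumption $K=H$ in (i) and (ii) comes from Lemma 2.6, which needs the translation identity (2.4). We do not know whether every finite group of strict pseudocontractions of an arbitrary closed convex set has a common fixed point. For finite solvable groups this holds by Lemmas 2.2 and 2.4.

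## References

1. Brauer, R, Fowler, KA: On groups of even order. Ann. Math. **62**, 565-583 (1955)
2. Browder, FE: Nonexpansive nonlinear operators in a Banach space. Proc. Natl. Acad. Sci. USA **54**, 1041-1044 (1965)
3. Browder, FE: Nonlinear monotone operators and convex sets in Banach spaces. Bull. Am. Math. Soc. **71**, 780-785 (1965)
4. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
5. Cholamjiak, P: Convergence results for the zero-finding problem and fixed points of nonexpansive semigroups and strict pseudocontractions. Fixed Point Theory Appl. **2012**, 129 (2012)
6. Chou, C: Elementary amenable groups. Ill. J. Math. **24**, 396-407 (1980)
7. Downing, DJ, Ray, WO: Uniformly Lipschitzian semigroups in Hilbert space. Can. Math. Bull. **25**, 210-214 (1982)
8. Dymara, J, Januszkiewicz, T: Cohomology of buildings and their automorphism groups. Invent. Math. **150**, 579-627 (2002)
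9. Ershov, M: Kazhdan quotients of Golod–Shafarevich groups. Proc. Lond. Math. Soc. **102**, 599-636 (2011)
10. Feit, W, Thompson, JG: Solvability of groups of odd order. Pac. J. Math. **13**, 775-1029 (1963)
11. Floyd, EE, Richardson, RW: An action of a finite group on an $n$-cell without stationary points. Bull. Am. Math. Soc. **65**, 73-76 (1959)
12. Grigorchuk, RI: Degrees of growth of finitely generated groups, and the theory of invariant means. Math. USSR Izv. **25**, 259-300 (1985)
13. Hartman, P, Stampacchia, G: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271-310 (1966)
14. Kassabov, M: Subspace arrangements and property T. Groups Geom. Dyn. **5**, 445-477 (2011)
15. Lim, TC: Characterizations of normal structure. Proc. Am. Math. Soc. **43**, 313-319 (1974)
16. Ma, Y: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799 (2026)
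17. Marino, G, Xu, HK: Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. J. Math. Anal. Appl. **329**, 336-346 (2007)
18. Takahashi, W: Fixed point theorem for amenable semigroup of nonexpansive mappings. Kōdai Math. Semin. Rep. **21**, 383-386 (1969)
19. Takahashi, W: A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space. Proc. Am. Math. Soc. **81**, 253-256 (1981)
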